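\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\logic}{\mathrm{logic}}

\begin{document}

\title{\textbf{A strict hierarchy of phase transitions\\ for Minesweeper solvers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider planar Minesweeper with independent mines of constant density, played from one click and without guessing. The critical density of a solver is the supremum of the densities at which it can go on forever with positive probability. We prove that the critical density of $k$-set search, which reasons on signed sums of up to $k$ clues, is strictly increasing in $k$. All these values lie below the critical density of linear programming, which in turn is strictly below that of perfect logic. This gives a rigorous form of the algorithmic barriers seen experimentally by Dempsey and Guinn.
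\end{abstract}

{\small\noindent\textbf{Keywords:} Minesweeper, phase transition, percolation, strict inequalities}

\section{Introduction}

In Minesweeper, mines are hidden under some cells of a grid, and each safe cell that the player opens displays the number of adjacent mines. A careful player never guesses: they open the cells that they can prove safe, read the new clues, and start again. How far this goes depends on the density of mines and on the kind of proof that the player is able to find.

In the worst case, such proofs are hard to find. Consistency of a position is NP-complete~\cite{Kaye}, and the existence of a provably safe cell is coNP-complete (see~\cite{SSR}, and~\cite{MIT} for a corrected proof).

For random boards, Louf~\cite{Louf} located at $n^{-1/6}$ the density above which a square board with $n$ cells can no longer be cleared completely. The obstruction is a pair of ambiguous patterns with six mines. At constant density these patterns are unavoidable, and the question becomes whether reasoning spreads across the board at all. Dempsey and Guinn~\cite{DG} found experimentally that it stops doing so between densities $0.2$ and $0.3$. They also introduced a family of polynomial time solvers called \emph{$k$-set search}, and observed an algorithmic barrier: in the transition window, the solvers with $k=1,2,3$ perform increasingly well, and all of them fall short of perfect logic. The closest rigorous work is by Mossel~\cite{Mossel}, who studied a related game on $\Z^d$ where the goal is to find an infinite safe path. He compared its critical value with that of percolation, and obtained better bounds for players of restricted complexity.

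In this paper, we show that the barrier survives in the limit of large boards, at every level $k$. We write $\A_k$ for $k$-set search, $\A_\lin$ for the solver that uses the linear programming relaxation of the clues, and $\A_\logic$ for perfect logic (see Section~\ref{sec_def}). Each cell holds a mine independently with probability $p$, and play starts by clicking the origin. Let $\theta_\A(p)$ be the probability that the solver $\A$ determines infinitely many cells of $\Z^2$. Let $\alpha_\A(n,p)$ be the expected fraction of the $n\times n$ torus that it determines. These give two notions of critical density:
\[
p_c(\A)=\sup\{p:\theta_\A(p)>0\},\qquad
\tilde p_c(\A)=\sup\Big\{p:\limsup_{n\to\infty}\alpha_\A(n,p)>0\Big\}.
\]

\begin{theorem}\label{main_thm}
We have
\[
0<p_c(\A_1)<p_c(\A_2)<p_c(\A_3)<\dots<p_c(\A_\lin)<p_c(\A_\logic)\le 6/7,
\]
and the same inequalities hold for $\tilde p_c$. More precisely, let $(\A,\A')$ be $(\A_k,\A_{k+1})$ for some $k\ge1$, or $(\A_\lin,\A_\logic)$, and let $0<\kappa\le1/3$. There are $\delta>0$ and $n_0$ such that, for all $p,p'\in[\kappa,1-\kappa]$ with $|p-p'|\le\delta$,
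\begin{itemize}
\item $\theta_{\A'}(p')\ge\frac12\,\theta_\A(p)$;
\item $\alpha_{\A'}(n,p')\ge\frac12\,\alpha_\A(n,p)$ for all $n\ge n_0$.
\end{itemize}
\end{theorem}

In particular, there is an interval of densities on which $\A$ almost surely gets stuck while $\A'$ goes on forever with positive probability. The proof needs no knowledge of where the transitions are, and the gaps that it gives are extremely small. The theorem concerns these particular solvers, and is not a lower bound against all polynomial time algorithms.

We follow the enhancement scheme of Aizenman and Grimmett~\cite{AG} (see also~\cite{BBR,MS}). The stronger reasoning is allowed only at random \emph{marked} cells, and one compares the number of pivotal mines with the number of pivotal marks. In percolation this comparison is made by rerouting a path near a pivotal site. Here there is no path to reroute, since a deduction may need many clues at once. There is no monotonicity either: as Louf observed, an additional mine can make a position easier. We use two ingredients instead. The first is a wall that can be read only from behind, with a gate that only the stronger solver can open. Building it requires a large empty square which the solver has already reached. The second ingredient shows that pivotal cells with no such square nearby make a negligible contribution. It is in the spirit of the pattern theorems of Kesten~\cite{Kesten} and Madras~\cite{Madras}.

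Section~\ref{sec_def} contains the definitions. The wall and the gates are built in Section~\ref{sec_gates}. Section~\ref{sec_piv} compares the two kinds of pivotal cells, and Section~\ref{sec_proof} derives Theorem~\ref{main_thm}.

\section{Definitions}\label{sec_def}

The grid $G$ is $\Z^2$ or a large torus $(\Z/n\Z)^2$, with origin $o$. We use the $\ell^\infty$ distance, and write $B_r(x)$ and $\partial B_r(x)$ for its balls and spheres. The \emph{neighborhood} of a cell is $N(x)=B_1(x)$, and $N(S)=\bigcup_{x\in S}N(x)$. Connectivity always refers to these neighborhoods.

Let $M\subset G$ be the set of mines. The other cells are \emph{safe}, and the \emph{status} of a cell is ``mine'' or ``safe''. A \emph{zero} is a cell $x$ with $N(x)\cap M=\varnothing$. A \emph{state} is a set $K$ of \emph{known} cells. Known mines are flagged. A known safe cell $y$ is called a \emph{clue}, and displays $|N(y)\cap M|$. A clue is \emph{active} if it has an unknown neighbor.

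A \emph{move} at $K$ uses a finite set $S$ of clues, determines a set $U\subset N(S)\setminus K$, and replaces $K$ by $K\cup U$. We need two kinds of moves.
\begin{itemize}
\item A \emph{linear move} is given by nonzero integers $(c_y)_{y\in S}$, and its \emph{weight} is $\sum|c_y|$. Put $\varphi=\sum_{y\in S}c_y\mathbf 1_{N(y)}$. The move is legal if $\varphi\ge0$ on unknown safe cells and $\varphi\le0$ on unknown mines. It determines $U=\{z\notin K:\varphi(z)\ne0\}$.
\item A \emph{complete move} determines $U=N(S)\setminus K$. It is legal if $M\cap U$ is the only placement of mines in $U$ that fits the clues of $S$.
\end{itemize}
The player can compute $\sum_{z\notin K}\varphi(z)\mathbf 1_M(z)$ from the clues. A linear move is legal exactly when this sum takes the smallest value allowed by its coefficients, and this forces the status of every cell of $U$.

The solver $\A_k$ plays the linear moves of weight at most $k$. This is the $k$-set search of~\cite[Section 4]{DG}. For instance, $\A_1$ determines the unknown neighbors of a clue when they are all safe or all mines. In particular it performs \emph{flood fill}, the repeated opening of the neighbors of zeros. The solver $\A_\lin$ plays all linear moves. By Farkas' lemma, it determines a cell exactly when that cell has the same value in every $[0,1]$-valued solution of the clue equations. Finally, $\A_\logic$ determines a cell whenever its status is the same in all mine placements consistent with the state. All solvers start from $K=\{o\}$, so nothing happens if $o$ is a mine.

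\begin{remark}
As in~\cite{Louf}, mines are independent and the solvers are not told their number. The experiments of~\cite{DG} use a fixed number of mines and record the fraction of mines flagged.
\end{remark}

From now on we fix a pair $(\A,\A')$ as in Theorem~\ref{main_thm}. A \emph{configuration} $\omega$ consists of a set of mines and a set of \emph{marked} cells. The \emph{mixed solver} plays the moves of $\A$, together with the following moves when all their clues are marked:
\begin{itemize}
\item linear moves of weight $k+1$, if $\A=\A_k$;
\item complete moves, if $\A=\A_\lin$.
\end{itemize}
It is at least as strong as $\A$ and at most as strong as $\A'$. From here on, ``move'' means a legal move of the mixed solver.

A \emph{run} is a finite sequence of moves starting from $\{o\}$. A move or a run \emph{avoids} a set $F$ if it uses no clue in $F$; it may still determine cells of $F$. Let $\Cl_F(\omega)$ be the set of cells reached by runs avoiding $F$, and let $\Cl=\Cl_\varnothing$. A set $K$ is \emph{$F$-closed} if no move at $K$ avoiding $F$ determines a new cell, and \emph{closed} if this holds with $F=\varnothing$. The definitions give the following facts, which we use throughout.
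\begin{enumerate}
\item[(F1)] A move at $K$ remains legal at any larger state. Hence $\Cl_F(\omega)$ is the smallest $F$-closed set containing $o$.
\item[(F2)] Inactive clues can be deleted from a move. A move carries over to another state and configuration if its clues are still clues, with the same marks and the same unknown neighbors, and if the cells of $U$ keep their statuses.
\item[(F3)] Consequently, a run ending at $K$ remains a run when $\omega$ is changed outside $K$. If $B_{r}(v)\subset F$ and $o\notin B_r(v)$, then $\Cl_F(\omega)$ is disjoint from $B_{r-1}(v)$ and does not depend on $\omega$ in that ball.
\end{enumerate}

We also fix a \emph{target} $T$, which is a single cell on the torus and a sphere $\partial B_L(o)$ in $\Z^2$. We say that $\omega$ \emph{wins} if $\Cl(\omega)$ meets $T$, and we call this event $\W$. In $\Z^2$ it depends only on $B_L(o)$, since a run can be stopped when it first meets $T$. The status or the mark of a cell is \emph{pivotal} if changing it alone changes whether $\omega$ wins.

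\section{Masks and gates}\label{sec_gates}

Set $g=2k+10$ if $\A=\A_k$, and $g=10$ if $\A=\A_\lin$. The result of this section produces a pivotal mark from a rectangle whose clues are needed in order to win.

\begin{proposition}\label{prop_surgery}
Let $D$ be a translate of $[0,a]\times[0,b]$, where $a,b\ge30$ are multiples of $3$, and let $u$ be one of its corners. Let $Q=B_\rho(v)$ contain $B_{g+3}(u)$, and put $Q^\circ=B_{\rho-1}(v)$. Assume that $D\cup Q$ is disjoint from $T\cup\{o\}$, and that in $\omega$:
\begin{enumerate}
\item[(a)] $Q$ contains no mine, and $B_6(u')$ is full of mines for each corner $u'\ne u$ of $D$;
\item[(b)] some run avoiding $N(D)$ reaches $Q^\circ$;
\item[(c)] $\Cl(\omega)$ meets $T$, but $\Cl_D(\omega)$ does not.
\end{enumerate}
Then $\omega$ can be changed inside $D\cup Q$ so that the mark of some cell of $Q$ is pivotal.
\end{proposition}

After a reflection, we use coordinates $(X,Y)$ in which $u=(0,0)$ and $D=[0,a]\times[0,b]$. The \emph{depth} of a cell of $D$ is $\min(X,a-X,Y,b-Y)$, and cells outside $D$ have depth $-1$. Let $D^\circ$ be the set of cells of positive depth.

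\subsection{The gates}

A gate controls access to the cell $e=(1,1)$, which will be safe. We put mines on $(j,0)$ and $(0,j)$ for $1\le j\le6$. The rest of the gate fills a set $\Gamma\subset B_{g-1}(u)$ with $\Gamma\cap D=\{u\}$. It contains a set $H$ of \emph{inner cells}. The safe cells of $\Gamma\setminus H$ adjacent to $H\cup\{e\}$ are the \emph{keys}, and one of them is the \emph{master key}. See Figure~\ref{fig_gates}.

\begin{figure}[ht]
\[
\setlength{\arraycolsep}{3pt}
\begin{array}{cccccccccc}
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&*&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\mathsf a&*&e&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&*&*&\mathsf y&*&*&*\\
\cdot&\cdot&\cdot&*&*&\bullet&\circ&*&\cdot&\cdot\\
\cdot&\cdot&\mathsf a&*&\circ&\mathsf y&*&*&\cdot&\cdot\\
\cdot&*&*&\mathsf y&\bullet&*&\mathsf a&\cdot&\cdot&\cdot\\
{*}&*&\circ&\circ&*&*&\cdot&\cdot&\cdot&\cdot\\
\cdot&*&*&*&*&\cdot&\cdot&\cdot&\cdot&\cdot\\
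\cdot&\cdot&*&*&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot
\end{array}
\qquad\qquad
\begin{array}{ccccccccc}
\cdot&\cdot&\cdot&\cdot&\cdot&*&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&*&e&\cdot&\cdot\\
\cdot&*&*&\mathsf y&*&\mathsf y&*&*&*\\
\cdot&\mathsf y&\bullet&\circ&\bullet&\mathsf y&\cdot&\cdot&\cdot\\
\cdot&\mathsf y&\circ&\bullet&\circ&\mathsf y&\cdot&\cdot&\cdot\\
\cdot&*&\mathsf y&*&\mathsf y&*&\cdot&\cdot&\cdot\\
\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot
\end{array}
\]
\caption{The gates for $\A=\A_2$ (left) and $\A=\A_\lin$ (right). Inner cells are $\bullet$ (mine) and $\circ$ (safe), and other mines are $*$. Keys are $\mathsf y$ and access cells are $\mathsf a$. The corner $u$ is the key diagonally below $e$.}\label{fig_gates}
\end{figure}

\paragraph{The gate for $\A_k$.} Let
\[
\Gamma=\{(X,Y):\ -2\le X-Y\le3,\ \ -3k-4\le X+Y\le0\}.
\]
Its two middle diagonals consist of the cells $w_t=(\lceil t/2\rceil,\lfloor t/2\rfloor)$, and $w_t$ is adjacent to $w_{t'}$ exactly when $|t-t'|\le2$. For $0\le j\le k$, let
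\[
y_j=w_{-3j},\qquad \Delta_j=\{w_{-3j-1},w_{-3j-2}\},
\]
and let $H=\bigcup_j\Delta_j$. For $j<k$, the pair $\Delta_j$ holds exactly one mine. The pair $\Delta_k$ holds no mine if $k$ is even, and two if $k$ is odd. Each $y_j$ is safe, and so is its \emph{access cell}, which is $y_j+(-1,1)$ for even $j$ and $y_j+(1,-1)$ for odd $j$. All other cells of $\Gamma$ are mines. The keys are $y_0,\dots,y_k$, and the master key is $y_0=u$.

\paragraph{The gate for $\A_\lin$.} Let $\Gamma=[-4,0]\times[-3,0]$ and $H=[-3,-1]\times[-2,-1]$, with the mines shown on the right of Figure~\ref{fig_gates}. There are eight keys, and the master key is $(-2,0)$.

\medskip
In the next lemma, the only mines of $Q\setminus D^\circ$ are those just described. The set
\[
Z_0=Q^\circ\setminus(D\cup B_g(u))
\]
is then a connected set of zeros, and $N(Z_0)$ contains $Q\setminus(D^\circ\cup B_g(u))$.

\begin{lemma}\label{lem_gate}
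\begin{enumerate}
\item[(i)] If all keys are marked, then from any state containing a cell of $Z_0$ the solver determines $e$ and all its neighbors of depth $0$.
\item[(ii)] Suppose that the master key is unmarked, and consider a state in which the set of unknown neighbors of the keys is $H\cup\{e\}$. Then a move that uses only keys determines nothing.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every cell of $B_g(u)\setminus(D\cup\Gamma)$ is joined to $Z_0$ by a diagonal line of zeros going northwest, southeast or southwest. So flood fill determines all of $Q\setminus(D\cup\Gamma)$.

Consider the first gate. A cell of $\Gamma$ with $X-Y=-2$ is the only unknown neighbor of the cell to its northwest, so it gets determined. The same is then true of the cells with $X-Y=-1$. The diagonals $X-Y=3$ and $X-Y=2$ are determined likewise from the southeast. Next, the clues $(-1,2)$ and $(2,-1)$ flag $(0,j)$ and $(j,0)$ for $1\le j\le3$. Each $y_j$ is now the only unknown neighbor of its access cell, and becomes a clue. Take $c_{y_j}=(-1)^j$. Then $\varphi$ equals $1$ at $e$, equals $(-1)^k$ on $\Delta_k$, and vanishes on the other unknown cells. This is a legal move of weight $k+1$, and it determines $e$.

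Consider the second gate. The boundary cells of $\Gamma$ other than $u$ are determined one at a time, each being the only unknown neighbor of an outside clue. We take the top row from left to right, the left column downwards, the bottom row from left to right, and the right column upwards. The clues $(-1,2)$ and $(2,-1)$ act as before, and $(-1,1)$ then determines $u$. Now let $z\in\{0,1\}$ be the number of mines at $(-3,-2)$ in a placement that fits the keys. The bottom keys force the lower row of $H$ to be $(z,1-z,z)$. The side keys force the two upper corners of $H$ to be $1-z$. The master key forces the remaining cell of $H$ to be $2z$, and $u$ forces $e$ to be $z$. Hence $z=0$, and the complete move on the keys is legal.

(ii) In the first gate, extend $c$ by zero to all keys. For $j<k$ we have $\varphi=c_{y_j}+c_{y_{j+1}}$ on $\Delta_j$. This pair contains a mine and a safe cell, so legality gives $c_{y_j}=-c_{y_{j+1}}$. A move that uses one key therefore uses all $k+1$ of them. This is not allowed, as $y_0$ is unmarked.

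In the second gate, let $f$ take the values $(1,-1,1)$ on the lower row of $H$, the values $(-1,2,-1)$ on its upper row, and the value $1$ at $e$. It is positive on safe cells and negative on mines, and it sums to zero around each key. For a linear move, $\sum f\varphi$ is thus a vanishing sum of nonnegative terms. So $\varphi=0$ on $H\cup\{e\}$. A complete move cannot use the master key. Reversing the statuses of all cells of $H\cup\{e\}$ except $(-2,-1)$ preserves the value of every other key, and changes a neighbor of each. So no complete move uses these keys either.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_surgery}}

For $j=0,1,2$, let $L_j$ be the smallest set containing $\{o\}\cup D^\circ$ that is closed, in $\omega$, under moves whose clues have depth less than $j$.

By (a), (b) and flood fill in $Q^\circ\setminus D$, the set $\Cl_D(\omega)$ contains $Q\setminus D^\circ$. Cells outside $D$ have no neighbor in $D^\circ$, so $L_0=\Cl_D(\omega)\cup D^\circ$. Thus $L_0$ contains $Q$ and misses $T$. At $L_2$, clues of depth at least $2$ are inactive, so $L_2$ is closed and meets $T$. We can therefore fix $i\in\{1,2\}$ such that
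\[
L_{i-1}\cap T=\varnothing,\qquad L_i\cap T\ne\varnothing.
\]

We build $\omega'$ from $\omega$ as follows. Install the gate and mark all its keys. Remove all mines from $D^\circ$. Along the bottom side of $D$, call the row
\[
\{(X,i):6\le X\le a-6\}
\]
a \emph{mask}, and put mines on its cells with $3\mid X$. If $i=2$, also put mines on $(6,1)$ and $(a-6,1)$. Do the same along the other three sides. Let $\omega''$ be $\omega'$ with the master key unmarked. The next two lemmas prove the proposition.

\begin{lemma}
The configuration $\omega'$ wins.
\end{lemma}

\begin{proof}
Stop the run of (b) when it first reaches $Q^\circ$. Its final state is disjoint from $D$ and from $B_{\rho-2}(v)\supset B_g(u)$. By (F3) it is also a run in $\omega'$, and it reaches $Z_0$. By Lemma~\ref{lem_gate}(i), $e$ becomes a clue whose unknown neighbors are safe, so it opens $(2,2)$.

The cells of $[2,4]^2$, their analogues at the other corners, and the cells of depth at least $i+2$ form a connected set of zeros. Flood fill thus determines $[1,5]^2$, its analogues, and all cells of depth at least $i+1$. For $X=5,6,\dots,a-7$ in turn, the only unknown neighbor of $(X,i+1)$ is $(X+1,i)$. So the bottom mask gets determined, and likewise the others. If $i=2$, the clues $(5,2)$ and $(a-5,2)$ then determine $(6,1)$ and $(a-6,1)$, after which the safe cells of the mask open the rest of that row. In both cases $\Cl(\omega')$ contains $D^\circ$. Hence
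\[
K=\Cl(\omega')\cup B_g(u)\quad\text{contains}\quad Q\cup D^\circ.
\]

Consider $K$ as a state of $\omega$, and let $y$ be an active clue of depth less than $i$. It lies outside $Q^\circ$, so $N(y)$ is disjoint from $B_g(u)$. It is also safe in $\omega'$. This is clear if $y\notin D^\circ$. Otherwise $i=2$ and $y$ has depth $1$; the mines of $\omega'$ at that depth are within distance $6$ of a corner, so they lie in $B_g(u)$ or are mines of $\omega$. Thus $y$ is a clue of the state $\Cl(\omega')$ of $\omega'$, with the same mark and the same unknown neighbors, and these have the same statuses.

By (F2), $K$ is closed in $\omega$ under moves whose clues have depth less than $i$. So $K\supset L_i$, and $K$ meets $T$. Since $B_g(u)$ misses $T$, the set $\Cl(\omega')$ meets $T$.
\end{proof}

\begin{lemma}
The configuration $\omega''$ does not win.
\end{lemma}

\begin{proof}
If $i=1$, let $P=\varnothing$. If $i=2$, let $P$ consist of the row $\{(X,1):6\le X\le a-6\}$ and its three analogues. The set
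\[
K=\big(L_{i-1}\setminus(D^\circ\cup H)\big)\cup P
\]
contains $o$ and misses $T$. We show that it is closed in $\omega''$.

Call \emph{guards} the clues of $K$ of the form $(X,i-1)$ with $7\le X\le a-7$, and their analogues on the other sides. Apart from $u$, all cells of depth $0$ within distance $6$ of a corner are mines. It follows that a clue with a neighbor in $(D^\circ\setminus P)\cup H$ is a guard or a key. The masks are unknown, and the only clues adjacent to a mask are the guards of its side. Each guard sees three consecutive cells of its mask.

We first show that no move uses a guard, say of the bottom side. Let $h(X)=-2$ if $3\mid X$, and $h(X)=1$ otherwise. Three consecutive values of $h$ sum to zero, so every linear move satisfies
\[
\sum_{X=6}^{a-6}h(X)\,\varphi(X,i)=0.
\]
By legality each term is nonnegative, so $\varphi$ vanishes on the mask. But if $(X,i-1)$ were the leftmost guard used, we would have $\varphi(X-1,i)\ne0$. As for complete moves, putting the mines of the mask on $X\equiv1\pmod3$ instead preserves the value of every guard and changes a neighbor of each. So complete moves use no guard either.

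The unknown neighbors of the keys form the set $H\cup\{e\}$, and no other clue is adjacent to this set. A move therefore splits into a move that uses only keys and a move that uses neither keys nor guards. The first determines nothing, by Lemma~\ref{lem_gate}(ii). In the second, an active clue $y$ has depth less than $i-1$, and $N(y)\setminus K=N(y)\setminus L_{i-1}$. This set lies outside $Q\cup D^\circ$, so neither it nor $y$ was modified. By (F2) we get a move at $L_{i-1}$ in $\omega$, and it determines nothing by the definition of $L_{i-1}$.
\end{proof}

\section{Pivotal cells}\label{sec_piv}

In this section all statuses and marks are independent. Their parameters lie in $[\kappa,1-\kappa]$ and may vary from cell to cell. Let $\Inf(x)$ be the probability that the status of $x$ is pivotal, and $\Inf^*(x)$ the probability that its mark is pivotal.

\begin{proposition}\label{prop_piv}
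There are $\Lambda$ and $C$, depending only on $\A$ and $\kappa$, with the following property. If $G$ is $\Z^2$ or a torus of side at least $20\Lambda$, and if $B_{5\Lambda}(x)$ is disjoint from $T\cup\{o\}$, then
\[
\Inf(x)\le C\sum_{z\in B_{4\Lambda}(x)}\Inf^*(z)+\frac1{2|B_{4\Lambda}(x)|}\sum_{z\in B_{4\Lambda}(x)}\Inf(z).
\]
\end{proposition}

The last term pays for the configurations to which Proposition~\ref{prop_surgery} does not apply. It will be absorbed when we sum over $x$.

Fix $x$, and write
\[
B_r=B_r(x),\qquad K_r=\Cl_{B_r}(\omega),\qquad I=\sum_{z\in B_{4\Lambda}}\Inf(z),\qquad J=\sum_{z\in B_{4\Lambda}}\Inf^*(z).
\]
Let $\mathcal P$ be the event that $\omega$ wins and the status of $x$ is pivotal. Then $\P(\mathcal P)\ge\kappa\Inf(x)$. On $\mathcal P$, for $1\le r\le4\Lambda$,
\begin{equation}\label{eq_Kr}
K_r\text{ misses }T\text{ and contains a safe cell of }\partial B_r.
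\end{equation}
Indeed, $K_r$ does not depend on the status of $x$, so it lies in the closure of a losing configuration. If it had no safe cell in $B_r$, it would be closed and $\omega$ would lose.

We will choose a large integer $q\ge\max(120,2g+6)$ in Lemma~\ref{lem_corners}, and then take $\Lambda$ large in terms of $q$ and $\kappa$.

\subsection{Two substitutes for monotonicity}

An arbitrary additional mine may help the solver, but a mine placed on an already known cell only destroys a clue. This gives our first tool.

\begin{lemma}\label{lem_cut}
For every $E\subset B_{4\Lambda}$, we have $\P(\W,\ \Cl_E\cap T=\varnothing)\le\kappa^{-|E|}I$.
\end{lemma}

\begin{proof}
Take $\omega$ in this event, let $K=\Cl_E(\omega)$, and put mines on all of $K\cap E$. By (F2), $K$ is closed in the new configuration, which therefore loses. Adding these mines one at a time, we meet a configuration in which the status of a cell of $E$ is pivotal. So, conditionally on everything but the statuses in $E$, whenever the event is possible such a pivotal cell exists with probability at least $\kappa^{|E|}$.
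\end{proof}

In the other direction, removing mines does no harm if the modified cells end up being determined.

\begin{lemma}\label{lem_open}
Let $\rho\ge2$ and $o\notin B_{\rho+1}(v)$. Suppose that a run in $\omega$ reaches a safe cell $y\in B_{\rho+1}(v)$, and is stopped the first time this happens. One can remove mines from $B_{\rho+2}(v)$ to obtain a configuration $\omega'$ such that:
\begin{itemize}
\item $B_\rho(v)$ contains no mine, and $\Cl(\omega')\supset\Cl(\omega)$;
\item the run extends, by two moves using only $y$ and a neighbor $y'\in\partial B_\rho(v)$ of $y$, to a run in $\omega'$ whose final state meets $\partial B_{\rho-1}(v)$ but not $B_{\rho-2}(v)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K$ be the final state. The run used no clue in $B_{\rho+1}(v)$, so $K$ is disjoint from $B_\rho(v)$. Choose a neighbor $y'\in\partial B_\rho(v)$ of $y$, and let $Z=N(y)\cup N(y')\cup B_\rho(v)$. Remove the mines of $Z\setminus K$. By (F3) the run is still legal. Then $y$ opens its unknown neighbors, $y'$ does the same, and flood fill determines $B_\rho(v)$. So $Z\subset\Cl(\omega')$. The two configurations agree outside $\Cl(\omega')$, and every safe cell of $\omega$ is safe in $\omega'$. By (F2), $\Cl(\omega')$ is closed in $\omega$, so it contains $\Cl(\omega)$.
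\end{proof}

Let $\mathcal O$ be the event that $\omega$ can be changed inside $B_{4\Lambda-1}$ so that $\mathcal P$ occurs. It contains $\mathcal P$ and depends only on $\omega$ outside $B_{4\Lambda-1}$. The point of the next bound is that its exponent is proportional to the perimeter of this box.

\begin{lemma}\label{lem_box}
We have $\P(\mathcal O)\le\exp(C_0\Lambda)\,I$, where $C_0$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $R=4\Lambda$ and $\omega\in\mathcal P$. By \eqref{eq_Kr} we can apply Lemma~\ref{lem_open} with $v=x$ and $\rho=R-3$. This gives a winning configuration $\omega'$ equal to $\omega$ outside $B_{R-1}$.

Let $\omega''$ be any configuration equal to $\omega'$ outside $B_{R-6}$. The extended run is legal in $\omega''$, and $\partial B_{R-4}$ consists of zeros. So $\Cl(\omega'')$ contains $B_{R-3}\setminus B_{R-6}$. By (F2), $\Cl(\omega'')\cup B_{R-3}$ is closed in $\omega'$. It therefore meets $T$, and $\omega''$ wins. Moreover $\Cl_{\partial B_R}=K_R$ is the same in $\omega''$ and in $\omega$, so it misses $T$.

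The annulus $B_{R-1}\setminus B_{R-6}$ has at most $40R$ cells. Prescribing its statuses and marks gives
\[
\kappa^{80R}\,\P(\mathcal O)\le\P(\W,\ \Cl_{\partial B_R}\cap T=\varnothing)\le\kappa^{-8R}I,
\]
where the last step is Lemma~\ref{lem_cut}.
\end{proof}

Let $\mathcal G$ be the following event. For every $r\in[\Lambda,3\Lambda]$ and $v\in\partial B_r$, there is a rectangle $D$ with $B_{15}\subset D\subset B_{r-3}$ and corners in $x+15\Z^2$, such that one corner is within distance $q/2$ of $v$, and $B_6(u')$ is full of mines for each of the three other corners $u'$.

\begin{lemma}\label{lem_corners}
If $q$ is large enough, then $\P(\mathcal P\setminus\mathcal G)\le\exp(-\Lambda)\,I$ for all large $\Lambda$.
\end{lemma}

\begin{proof}
Take coordinates centered at $x$. By symmetry, consider $v=(v_1,v_2)$ with $v_1,v_2\ge0$. Let $m=\lfloor q/60\rfloor$. Choose distinct multiples $X_1,\dots,X_m$ of $15$ in $[15,r-3]$ within $q/2$ of $v_1$, and similarly $Y_1,\dots,Y_m$ for $v_2$. Consider the rectangles
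\[
[-15s,X_j]\times[-15(s+j),Y_j],\qquad 1\le j\le m,\quad 1\le s\le\Lambda/30.
\]
Their corners other than the $(X_j,Y_j)$ are all distinct, so the corresponding balls of radius $6$ are disjoint. The rectangles are therefore suitable independently, each with probability at least $\kappa^{507}$. Hence
\[
\P(\mathcal G^c)\le|B_{3\Lambda}|\,(1-\kappa^{507})^{m\lfloor\Lambda/30\rfloor}\le\exp(-(C_0+1)\Lambda)
\]
if $q$, and then $\Lambda$, are large. Since $\mathcal G$ is independent of $\mathcal O\supset\mathcal P$, Lemma~\ref{lem_box} concludes the proof.
\end{proof}

\subsection{Finding an empty square}

We now fix $q$. Let $\mathcal R$ be the set of multiples of $3q$ in $[\Lambda,3\Lambda]$. An \emph{entry} at radius $r\in\mathcal R$ is a square $B_\rho(v)$ with no mine, where $v\in\partial B_r$ and $q\le\rho\le q+18$, such that $K_{r-2}$ meets $B_{\rho-1}(v)$.

Lemma~\ref{lem_open} creates entries and preserves $\W$. To turn this into a probability estimate, we must be able to tell afterwards where the change was made. This is not automatic, because removing mines in one place may lead the solver to entries in many others. We deal with it by withholding the clues of a random set of places.

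Given $r$, make the following choices independently of $\omega$. Pick $\rho$ uniformly in $\{q,q+2,\dots,q+18\}$, and $\eps$ uniformly in $\{2^{-j}:1\le j\le\lceil\log_2(100\Lambda)\rceil\}$. Then \emph{tag} each cell of $\partial B_r$ independently with probability $\eps$. For $v\in\partial B_r$, let $F_v$ be the union of the balls $B_{\rho+3}(v')$ over the tagged cells $v'$ at distance more than $3\rho$ from $v$. A tagged cell $v$ is \emph{live} if $\Cl_{B_r\cup F_v}(\omega)$ contains a safe cell of $B_{\rho+1}(v)$.

Let $\lambda_r(\omega)$ be the expected number of live cells, the average being over these choices only. Let $\mathcal N_r(\lambda)$ be the event that there is no entry at radius $r$ and $\lambda_r\ge\lambda$.

\begin{lemma}\label{lem_pattern}
There is $c=c(q,\kappa)>0$ with the following property. Let $\mathcal R'\subset\mathcal R$ have largest element $r_1$, and let $\mathcal E$ be an event depending only on $\omega$ outside $B_{r_1+q+20}$. Then for every $\lambda>0$,
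\[
\P\Big(\W\cap\mathcal E\cap\bigcap_{r\in\mathcal R'}\mathcal N_r(\lambda)\Big)\le(1+c\lambda)^{-|\mathcal R'|}\,\P(\W\cap\mathcal E).
\]
\end{lemma}

\begin{proof}
The event $\mathcal N_r(\lambda)$ depends only on $\omega$ outside $B_{r-q-19}$, and consecutive radii differ by at least $3q$. So it can be included in $\mathcal E$ when we pass to the next smaller radius. By induction, it is enough to treat $\mathcal R'=\{r\}$.

Split $\W\cap\mathcal E$ into $\mathcal E_0$, where there is no entry at radius $r$, and $\mathcal E_1$, where there is one. Fix $\rho$, the tags, and $\omega$ outside $B_{4\Lambda}$. Call a tagged cell $v$ \emph{open} if $B_\rho(v)$ has no mine and $\Cl_{B_{r-2}\cup F_v}$ meets $B_{\rho-1}(v)$. An open cell gives an entry, so on $\mathcal E_0$ no cell is open.

Let $\omega\in\mathcal E_0$ and let $v$ be live. Apply Lemma~\ref{lem_open} to a run avoiding $B_r\cup F_v$, and call the result $\omega^v$. It belongs to $\W\cap\mathcal E$. The cell $y$ of that lemma is outside $B_{r-1}$, so $y$ and $y'$ are outside $B_{r-2}$. They are also outside $F_v$. Thus $v$ is open in $\omega^v$, and $\omega^v\in\mathcal E_1$.

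Let $v'$ be a tagged cell at distance more than $3\rho$ from $v$. Then $F_{v'}\supset B_{\rho+3}(v)$, while $\omega$ and $\omega^v$ differ only in $B_{\rho+2}(v)$. So the change affects neither $\Cl_{B_{r-2}\cup F_{v'}}$, by (F3), nor $B_\rho(v')$. Hence $v'$ is not open in $\omega^v$.

It follows that $\omega^v$ has an open cell, and that $v$ is within distance $3\rho$ of each of them. So the map $(\omega,v)\mapsto\omega^v$ is at most $(6\rho+1)^2\,2^{(2\rho+5)^2}$ to one. It decreases the probability of a configuration by a factor of at most $\kappa^{-(2\rho+5)^2}$. Summing over $(\omega,v)$ and averaging over what was fixed, we get
\[
\P(\mathcal E_1)\ge c\,\E[\lambda_r\mathbf 1_{\mathcal E_0}]\ge c\lambda\,\P\big(\W\cap\mathcal E\cap\mathcal N_r(\lambda)\big).
\]
The last event is contained in $\mathcal E_0$, and adding $\P(\mathcal E_0)$ gives the result.
\end{proof}

It remains to bound $\lambda_r$ from below. A \emph{small cut} is a set $E\subset B_{4\Lambda}$ with $|E|\le\Lambda^{3/4}$ such that $\Cl_E$ misses both $T$ and $B_{2\Lambda}$. Let $\mathcal C$ be the event that a small cut exists. The set $\Cl_E$ misses $B_{2\Lambda}$ if and only if $\Cl_{E\cup B_{2\Lambda}}$ does, and they are then equal. So $\mathcal C$ depends only on $\omega$ outside $B_{2\Lambda-1}$.

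\begin{lemma}\label{lem_live}
For large $\Lambda$, every $\omega\in\mathcal P$ and every $r\in\mathcal R$ satisfy:
\begin{enumerate}
\item[(i)] $\lambda_r(\omega)\ge\Lambda^{-1/8}$;
\item[(ii)] $\lambda_r(\omega)\ge\Lambda^{1/3}$ if $r>2\Lambda$ and $\omega\notin\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(\log\Lambda)$ choices of $(\rho,\eps)$, so in each case it is enough to find one choice that beats the claimed bound by a power of $\Lambda$.

(i) Let $V_\rho$ be the set of $v\in\partial B_r$ such that $K_r$ contains a safe cell of $B_{\rho+1}(v)$. By \eqref{eq_Kr},
\[
1\le|V_q|\le|V_{q+2}|\le\dots\le|V_{q+20}|\le24\Lambda.
\]
So some allowed $\rho$ has $|V_{\rho+2}|\le(24\Lambda)^{1/10}|V_\rho|$. Choose $\eps$ with $1/4\le\eps|V_{\rho+2}|\le1/2$. A given $v\in V_\rho$ is the only tagged cell of $V_{\rho+2}$ with probability at least $\eps/2$. In that case $F_v$ contains no safe cell of $K_r$, so $\Cl_{B_r\cup F_v}=K_r$ and $v$ is live. The expected number of live cells is thus at least $(24\Lambda)^{-1/10}/8$.

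(ii) Take $\rho=q$ and $\Lambda^{-1/3}/2\le\eps\le\Lambda^{-1/3}$. Let $F$ be the union of the balls $B_{\rho+3}(v)$ over all tagged $v$, so that $\E|F|=O(\Lambda^{2/3})$. Let $K=\Cl_{B_r\cup F}(\omega)$, and let $V$ be the set of its safe cells in $\partial B_r$. Since $K\subset K_r$, it misses $T$ and $B_{r-1}\supset B_{2\Lambda}$. It is also $(F\cup V)$-closed. There is no small cut, so $|F|+|V|>\Lambda^{3/4}$.

For $v\in\partial B_r$, the event that $\Cl_{B_r\cup F_v}$ contains a safe cell of $B_{\rho+1}(v)$ is independent of whether $v$ is tagged. It holds when $v\in V$, because $F_v\subset F$. The expected number of live cells is therefore at least $\eps\,\E|V|\ge\Lambda^{5/12}/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_piv}}

Let $\mathcal N$ be the event that there is no entry at any radius of $\mathcal R$. Besides $\mathcal P\setminus\mathcal G$, which is handled by Lemma~\ref{lem_corners}, there are three parts of $\mathcal P$ to consider.

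\emph{There is an entry.} Let $\omega\in(\mathcal P\cap\mathcal G)\setminus\mathcal N$. Take an entry $Q=B_\rho(v)$ at radius $r$, and the rectangle $D$ that $\mathcal G$ provides for $v$. The corner $u$ near $v$ satisfies $B_{g+3}(u)\subset Q$, since $q\ge2g+6$. Assumption (a) of Proposition~\ref{prop_surgery} holds by construction. Assumption (b) holds because $N(D)\subset B_{r-2}$, and (c) holds because $\Cl_D\subset K_1$. So $\omega$ can be changed inside $B_{4\Lambda}$ to make a mark of that box pivotal. Conditioning on the outside of the box, we obtain
\[
\P\big((\mathcal P\cap\mathcal G)\setminus\mathcal N\big)\le\kappa^{-2|B_{4\Lambda}|}J.
\]

\emph{There is no entry, and there is a small cut.} By Lemma~\ref{lem_cut} and a union bound over $E$, we have $\P(\W\cap\mathcal C)\le\exp(O(\Lambda^{3/4}\log\Lambda))\,I$. Apply Lemma~\ref{lem_pattern} with $\mathcal E=\mathcal C$ and $\mathcal R'=\mathcal R\cap[\Lambda,2\Lambda-2q]$, which has at least $\Lambda/(4q)$ elements. With Lemma~\ref{lem_live}(i), this gives some $c'>0$ such that
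\[
\P(\mathcal P\cap\mathcal N\cap\mathcal C)\le\exp\big(-c'\Lambda^{7/8}+O(\Lambda^{3/4}\log\Lambda)\big)\,I.
\]

\emph{There is no entry and no small cut.} Apply Lemma~\ref{lem_pattern} with $\mathcal E=\mathcal O$ and $\mathcal R'=\mathcal R\cap(2\Lambda,3\Lambda]$. By Lemmas~\ref{lem_live}(ii) and~\ref{lem_box},
\[
\P\big((\mathcal P\cap\mathcal N)\setminus\mathcal C\big)\le(1+c\Lambda^{1/3})^{-\Lambda/(4q)}\exp(C_0\Lambda)\,I.
\]

Adding the four bounds gives $\kappa\Inf(x)\le\kappa^{-2|B_{4\Lambda}|}J+o(\Lambda^{-2})\,I$, where the coefficient $o(\Lambda^{-2})$ depends only on $\Lambda$, $q$ and $\kappa$. It remains to fix $\Lambda$ large enough. \qed

\subsection{Discussion}

Lemma~\ref{lem_open} relies on (F3): a linear deduction remains valid whatever happens to the cells that it leaves undetermined. General logical deductions need not have this property. This is why the weaker solver in Theorem~\ref{main_thm} is always linear.

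\begin{open}
Consider the solver that makes every logical deduction involving at most $k$ clues. Is its critical density strictly below $p_c(\A_\logic)$ for every $k$? Does it converge to $p_c(\A_\logic)$?
\end{open}

We also do not prove that $p_c=\tilde p_c$, that $p_c(\A_k)$ tends to $p_c(\A_\lin)$, or that the set $\{p:\theta_\A(p)>0\}$ is an interval.

\section{Proof of the main theorem}\label{sec_proof}

\subsection{Preliminaries}

We first check by standard arguments that the transitions occur at constant density.

\begin{lemma}\label{lem_peierls}
There is $p_0>0$ such that all the critical densities in Theorem~\ref{main_thm} lie in $[p_0,6/7]$.
\end{lemma}

\begin{proof}
Every solver determines only neighbors of clues. So reaching distance $\ell$ requires a self-avoiding path of $\ell$ safe cells starting at $o$. This has probability at most $8\cdot7^{\ell-2}(1-p)^\ell$, which tends to $0$ if $p>6/7$.

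Conversely, every solver determines the cluster of zeros containing $o$. A cell is a zero with probability $(1-p)^9$, and these events have dependence range $2$. By~\cite{LSS}, a field with bounded dependence range and marginals close enough to $1$ dominates independent site percolation of any prescribed parameter below $1$. When that parameter is close to $1$, the Peierls argument (see~\cite{Grimmett}) shows that $o$ is in an infinite cluster with positive probability, and that any two cells of an $n\times n$ square are connected inside it with probability at least $1/2$.
\end{proof}

To compare $\A$ at density $p$ with $\A'$ at density $p'$, we interpolate. For $t\in[0,1]$, let $p_t=p+t(p'-p)$, and mark each cell with probability $(1+t)/3$. Give density $p_t$ to the mines in a finite set $V$, and density $p$ to those outside it. Let $w(t)$ be the probability of $\W$. This event is increasing in the marks, so differentiating the product measure (Russo's formula) gives
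\begin{equation}\label{eq_russo}
w'(t)\ge\frac13\sum_{z\in G}\Inf^*(z)-|p-p'|\sum_{x\in V}\Inf(x).
\end{equation}
No monotonicity in the mines is used here. We write $\Sigma^*=\sum_{z\in G}\Inf^*(z)$. For cells to which Proposition~\ref{prop_piv} does not apply, we have the trivial bound $\Inf(x)\le w(t)/\kappa$.

\subsection{On the torus}

Let $n\ge n_0=20\Lambda$, let $V=G$, and let $T$ be any single cell. Proposition~\ref{prop_piv} applies to all but at most $2|B_{5\Lambda}|$ cells. Summing over $x$ gives
\[
\sum_{x\in G}\Inf(x)\le C_1\big(\Sigma^*+w(t)\big)+\frac12\sum_{x\in G}\Inf(x),
\]
where $C_1=C|B_{4\Lambda}|+2|B_{5\Lambda}|/\kappa$. Set $\delta=1/(6C_1)$. If $|p-p'|\le\delta$, then \eqref{eq_russo} yields $w'\ge-w/3$, and so $w(1)\ge w(0)/2$.

Now $w(0)$ is at least the probability that $\A$ determines the target at density $p$, and $w(1)$ is at most the probability that $\A'$ does so at density $p'$. Averaging over the target gives $\alpha_{\A'}(n,p')\ge\alpha_\A(n,p)/2$.

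\subsection{In the plane}

Let $V=B_\ell(o)$ and $T=\partial B_L(o)$, with $L$ much larger than $\ell$. Let $\Sigma_j$ be the sum of $\Inf(x)$ over $B_{\ell+4\Lambda j}(o)$. As long as $\ell+4\Lambda j+5\Lambda<L$, Proposition~\ref{prop_piv} gives
\[
\Sigma_j\le C_1\big(\Sigma^*+w(t)\big)+\tfrac12\Sigma_{j+1}.
\]
This can be iterated a number of times that is linear in $L$, and every $\Sigma_j$ is at most $|B_L(o)|$. Hence $\Sigma_0\le2C_1(\Sigma^*+w(t))+o(1)$ as $L\to\infty$, uniformly in $t$. With the same $\delta$, inequality \eqref{eq_russo} gives $w'\ge-w/3-o(1)$, and so $w(1)\ge w(0)/2-o(1)$.

The set determined by a solver is connected, so $w(0)\ge\theta_\A(p)$. Also, winning requires reaching $\partial B_\ell(o)$, an event that depends only on $B_\ell(o)$. Therefore $w(1)$ is at most the probability that $\A'$ reaches $\partial B_\ell(o)$ at density $p'$. Letting $L\to\infty$ and then $\ell\to\infty$, we obtain $\theta_{\A'}(p')\ge\theta_\A(p)/2$.

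\subsection{The strict inequalities}

By Lemma~\ref{lem_peierls}, we can choose $\kappa$ so that all critical densities lie in $[2\kappa,1-2\kappa]$. We may assume $\delta\le\kappa$. Let $p_c(\A)<p'<p_c(\A)+\delta$. By definition of $p_c(\A)$, there is $p\in(p'-\delta,p_c(\A)]$ with $\theta_\A(p)>0$. Hence
\[
\theta_\A(p')=0<\theta_{\A'}(p'),
\]
and $p_c(\A')\ge p_c(\A)+\delta$. The same argument with $\limsup_n\alpha$ in place of $\theta$ gives $\tilde p_c(\A')\ge\tilde p_c(\A)+\delta$. Finally, $\A_\lin$ is at least as strong as every $\A_{k+1}$, so its critical densities are strictly above those of every $\A_k$. This proves Theorem~\ref{main_thm}. \qed

\begin{thebibliography}{99}

\bibitem{AG} M.~Aizenman and G.~Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.}, 63:817--835, 1991.

\bibitem{BBR} P.~Balister, B.~Bollob\'as and O.~Riordan. Essential enhancements revisited. arXiv:1402.0834, 2014.

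\bibitem{DG} R.~Dempsey and C.~Guinn. A phase transition in Minesweeper. In \emph{10th International Conference on Fun with Algorithms (FUN 2021)}, LIPIcs, 12:1--12:10. arXiv:2008.04116.

\bibitem{Grimmett} G.~Grimmett. \emph{Percolation}. Second edition, Springer, 1999.

\bibitem{Kaye} R.~Kaye. Minesweeper is NP-complete. \emph{Math. Intelligencer}, 22:9--15, 2000.

\bibitem{Kesten} H.~Kesten. On the number of self-avoiding walks. \emph{J. Math. Phys.}, 4:960--969, 1963.

\bibitem{LSS} T.~M.~Liggett, R.~H.~Schonmann and A.~M.~Stacey. Domination by product measures. \emph{Ann. Probab.}, 25:71--95, 1997.

\bibitem{Louf} B.~Louf. Phase transition for Minesweeper. arXiv:2506.01634, 2025.

\bibitem{Madras} N.~Madras. A pattern theorem for lattice clusters. \emph{Ann. Comb.}, 3:357--384, 1999.

\bibitem{MS} S.~Martineau and F.~Severo. Strict monotonicity of percolation thresholds under covering maps. arXiv:1803.09686, 2018.

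\bibitem{MIT} MIT Hardness Group, D.~Hendrickson and A.~Tockman. Complexity of planar graph orientation consistency, promise-inference, and uniqueness, with applications to Minesweeper variants. arXiv:2404.14519, 2024.

\bibitem{Mossel} E.~Mossel. The Minesweeper game: percolation and complexity. \emph{Combin. Probab. Comput.}, 11:487--499, 2002.

\bibitem{SSR} A.~Scott, U.~Stege and I.~van Rooij. Minesweeper may not be NP-complete but is hard nonetheless. \emph{Math. Intelligencer}, 33:5--17, 2011.

\end{thebibliography}

\end{document}
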